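# Generalized Cross Validation for the lasso: global efficiency for every design and its sharp threshold

Claude

*Autonomous unpublished manuscript*

**Abstract**

Jansen (2015) compared Generalized Cross Validation (GCV) with Mallows's $C_p$ under two main conditions: the search is confined to penalties that give sparse models, and the estimator has a design coherence property. For the lasso with normal errors, this paper removes both. We prove that, for every $n\times m$ design and every penalty, the expected GCV score can be close to the error variance only where it approximates the prediction error well. Consequently, GCV minimized over all but the nearly saturated models matches $C_p$ whenever the smallest prediction error is $o(\sigma^2/\log^2(e+m/n))$, under a mild growth condition on $m$. It also attains the smallest actual loss asymptotically, up to a polylogarithmic remainder. The threshold is sharp: if it is exceeded by any diverging factor, the efficiency of GCV can tend to zero. For arbitrary estimators and errors with only a finite variance, we prove a local approximation without design coherence and under a weaker sparsity condition, which is also sharp.

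**Keywords**

Generalized Cross Validation; lasso; Mallows's $C_p$; asymptotic efficiency; fixed design; zonotope

## 1 Introduction

This paper asks whether the minimum of the Generalized Cross Validation (GCV) curve can be trusted in sparse variable selection. GCV needs no estimate of the error variance, which makes it attractive when the number of variables $m$ exceeds the sample size $n$. It has a blind spot, however. A fit that absorbs a fixed fraction of every error reduces the numerator and the denominator of GCV by the same factor, and so goes unpenalized. Efficiency depends on whether the estimator can produce such a fit.

The closest earlier result is due to Jansen [8, Proposition 1 and Corollary 1]. It compares GCV with Mallows's $C_p$ on a set of penalties where the expected model size is $o(n/\log^2m)$. It assumes exponential tails and a design coherence property, which is a condition on the covariance matrix of the estimator. The set of penalties depends on the unknown signal, and nothing prevents GCV from being smaller outside it. A separate result [8, Proposition 2] gives a positive limit for the expected score at zero penalty.

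For linear smoothers, efficiency goes back to Li [9, 10], who excludes the blind spot by a condition on eigenvalues. Flynn, Hurvich and Simonoff [6] treat penalized estimators when $m/n\to0$, the model is misspecified and the shrinkage is negligible. For Gaussian random designs with $m=O(n)$, GCV is known to estimate the out-of-sample error of the lasso [1, 4]. For fixed designs, Bellec and Zhang [2] bound the variance of the lasso model size and study $C_p$ selection, with known variance, among finitely many estimators. None of these results locates the global minimum of GCV for an arbitrary design.

Our main result, Proposition 1, shows that the lasso cannot imitate a proportional absorption of the noise, whatever the design, the signal and the penalty. Proposition 2 turns this into an oracle inequality for the GCV minimizer, with either exact or estimated degrees of freedom. The search may include models with $(1-o(1))n$ variables. Proposition 3 improves the local approximation of [8] for general errors and estimators. Proposition 4 shows that the thresholds in these results are sharp.

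Section 2 fixes the notation. Section 3 states the efficiency results, Section 4 treats small penalties, and Section 5 states the counterexample. Section 6 concludes, and Section 7 contains the proofs of the propositions.

## 2 The prediction error and its estimators

We observe
$$Y=K\beta+\varepsilon=y+\varepsilon, \tag{1}$$
where $K\ne0$ is a fixed $n\times m$ matrix with columns $K_j$, $n\ge3$, and $\beta$ is arbitrary. Except in Proposition 3, $\varepsilon\sim N(0,\sigma^2I)$ and $\widehat\beta_\lambda$ is the lasso, that is, a minimizer of $\|Y-Kb\|^2+2\lambda\|b\|_1$. If there are several, we consider those with linearly independent active columns, and take the one whose signed support comes first in a fixed ordering. Since GCV does not use $\sigma$, we choose units so that $\sigma=1$.

Let $\widehat y_\lambda=K\widehat\beta_\lambda$, $r_\lambda=Y-\widehat y_\lambda$ and $f_\lambda=\widehat y_\lambda-y$. The loss, the risk and the degrees of freedom are
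$$L_\lambda=\|f_\lambda\|^2,\qquad R_\lambda=EL_\lambda,\qquad \nu_\lambda=E\langle\varepsilon,f_\lambda\rangle .$$
The prediction error is $\mathrm{PE}_\lambda=R_\lambda/n$. The number of nonzeros in $\widehat\beta_\lambda$ is $N_\lambda$, and for the lasso $EN_\lambda=\nu_\lambda$ [15]. The two criteria are
$$\Delta_\lambda=\frac{\|r_\lambda\|^2+2d_\lambda}{n}-1,\qquad \mathrm{GCV}(\lambda)=\frac{\|r_\lambda\|^2/n}{(1-d_\lambda/n)^2}. \tag{2}$$
We allow both $d_\lambda=\nu_\lambda$, as in [8], and $d_\lambda=N_\lambda$, as in practice. The expected curve $E\,\mathrm{GCV}$ always refers to $d_\lambda=\nu_\lambda$.

Define
$$a_\lambda=1-\frac{\nu_\lambda}{n},\qquad \kappa_\lambda=\frac{\nu_\lambda^2}{nR_\lambda},\qquad G_\lambda=n\{E\,\mathrm{GCV}(\lambda)-1\}.$$
By the Cauchy–Schwarz inequality, $\kappa_\lambda\le1$, with equality when $f_\lambda$ is a fixed multiple of $\varepsilon$. Since $E\langle\varepsilon,r_\lambda\rangle=na_\lambda$, expanding the squares gives
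$$G_\lambda=E\|\varepsilon-r_\lambda/a_\lambda\|^2,\qquad a_\lambda^2G_\lambda=R_\lambda-\nu_\lambda^2/n=(1-\kappa_\lambda)R_\lambda. \tag{3}$$
The first identity is a nonlinear form of Li's nil-trace interpretation of GCV [9]. The second shows that $\kappa_\lambda$ is the fraction of the risk that GCV overlooks.

Finally, put
$$\ell=\log(m+n),\qquad \ell_0=\log(e+m/n),\qquad \psi(u)=\frac un\log^2\Big(e+\frac mu\Big).$$
The function $\psi$ increases and $\psi(u)/u$ decreases, so $\psi$ is subadditive. Moreover,
$$\frac un\le\psi(u)\le\frac{u\ell^2}{n}\quad(u\ge1),\qquad \psi\Big(\frac{\theta n}{\ell_0^2}\Big)\le\theta\Big(2+\log\frac1\theta\Big)^2\quad(0<\theta\le1). \tag{4}$$
Thus $u\ell_0^2/n\to0$ implies $\psi(u)\to0$. The letters $c,C$ denote positive universal constants that may change between occurrences.

## 3 The global efficiency of Generalized Cross Validation

**Proposition 1** *For every $K$, every $\beta$ and every $\lambda>0$,*
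$$\kappa_\lambda\le C\,\psi(1+G_\lambda). \tag{5}$$

**Proof.** See Section 7.2.

The right side of (5) involves the height of the expected GCV curve, and neither the model size nor the true risk. A low point of that curve therefore cannot be spurious.

**Corollary 1** *Let $\psi_\lambda=\psi(1+\min(R_\lambda,G_\lambda))$. If $\psi_\lambda\le c$, then*
$$\kappa_\lambda+\frac{\nu_\lambda}{n}+\Big|\frac{G_\lambda}{R_\lambda}-1\Big|\le C\psi_\lambda. \tag{6}$$
*Let $R^*=\inf_{\lambda>0}R_\lambda$ and $\rho=\psi(1+R^*)$. If $\rho\le c$, every minimizer of $E\,\mathrm{GCV}$ over $(0,\infty)$ has risk at most $(1+C\rho)R^*$.*

**Proof.** If $R_\lambda\le G_\lambda$, then $\nu_\lambda/n\le\sqrt{R_\lambda/n}\le1/2$, and (3) gives $G_\lambda\le4R_\lambda$. So in all cases $\psi(1+G_\lambda)\le4\psi_\lambda$, and (5) gives $\kappa_\lambda\le C\psi_\lambda\le1/2$. By (3), $R_\lambda\le2G_\lambda$, whence $\nu_\lambda/n=\sqrt{\kappa_\lambda R_\lambda/n}\le C\psi_\lambda$. Now (3) yields (6).

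Applying (6) along a sequence with $R_\lambda\to R^*$ gives $\inf G_\lambda\le(1+C\rho)R^*$. Applying it at a minimizer of $G_\lambda$ proves the last claim. □

We turn to the observed curve. Fix $\gamma\in(0,1/2]$ and a nonempty set $\Lambda\subseteq(0,\infty)$, such as a grid or the whole half-line. Call $\lambda\in\Lambda$ *admissible* if $d_\lambda\le(1-\gamma)n$. A *GCV choice* is an admissible $\widehat\lambda$ whose score is within a factor $1+n^{-2}$ of the infimum over admissible penalties. This includes every exact minimizer.

**Proposition 2** *Let $R^*=\inf_{\Lambda}R_\lambda$ and $\rho=\psi(1+R^*)$. Suppose that $\rho\le c$ and $\ell^9\le c\gamma^6n$. For either definition of $d_\lambda$, with probability at least $1-C/n$, every GCV choice $\widehat\lambda$ satisfies*
$$n\Big(\Delta_{\widehat\lambda}-\inf_{\Lambda}\Delta_\lambda\Big)\le C\Big(\rho+\sqrt{\ell^9/n}\Big)(1+R^*) \tag{7}$$
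*and*
$$|L_{\widehat\lambda}-R^*|+|R_{\widehat\lambda}-R^*|+\Big|\inf_\Lambda L_\lambda-R^*\Big|\le C\rho R^*+C\ell\,(R^*+\ell^3)^{2/3}. \tag{8}$$

**Proof.** See Section 7.3.

**Corollary 2** *Let $n\to\infty$, with arbitrary designs and signals such that $\ell^9=o(\gamma^6n)$ and*
$$\log^2(e+m/n)\,\inf_\Lambda \mathrm{PE}_\lambda\to0. \tag{9}$$
*If $R^*\ge1$, then $(\Delta_{\widehat\lambda}-\inf_\Lambda\Delta_\lambda)/\inf_\Lambda\mathrm{PE}_\lambda\to0$ in probability. If $R^*/\ell^3\to\infty$, then also*
$$\frac{L_{\widehat\lambda}}{\inf_\Lambda L_\lambda}\xrightarrow{P}1,\qquad \frac{\mathrm{PE}_{\widehat\lambda}}{\inf_\Lambda\mathrm{PE}_\lambda}\xrightarrow{P}1 .$$

**Proof.** By (4), $\rho\to0$. Divide (7) and (8) by $R^*$. □

**Remark 1** Corollary 1 of [8] measures the excess in $\Delta_\lambda$ against a shifted criterion that is at least $\inf_\Lambda\mathrm{PE}_\lambda$. The first statement above therefore implies its conclusion, now with $\Lambda=(0,\infty)$ and without design coherence. The second concerns the actual loss. For $m$ polynomial in $n$, one may take $\gamma=n^{-1/7}$ and search all models on the path with at most $n-n^{6/7}$ variables. For $m=O(n)$, condition (9) says only that some penalty gives consistent prediction.

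If the search is restricted to sparse models, design coherence is unnecessary for any estimator, including $\ell_0$ penalized least squares.

**Proposition 3** *Let the errors be i.i.d. from a fixed distribution with mean zero and variance one. Let $\widehat\beta_\lambda$, $\lambda\in\Lambda_n$, be arbitrary estimators with $0<R_\lambda<\infty$ and $EN_\lambda\le k_n$, where $k_n\ge1$. If*
$$k_n\log(e+m/k_n)=o(n), \tag{10}$$
*then $\sup_{\Lambda_n}\kappa_\lambda\to0$. If also $\sup_{\Lambda_n}|\nu_\lambda|=o(n)$ and $d_\lambda=\nu_\lambda$, there are numbers $\delta_n\to0$ such that, for every sample and every $\lambda\in\Lambda_n$,*
$$|\mathrm{GCV}(\lambda)-1-\Delta_\lambda|\le\delta_n(|\Delta_\lambda|+\mathrm{PE}_\lambda).$$

**Proof.** See Section 7.4.

The limit $\sup\kappa_\lambda\to0$ is the main step in the proof of Proposition 1 of [8]. There it is derived from exponential tails, design coherence and $k_n\log^2m=o(n)$.

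## 4 GCV at small penalties

By (3), $E\,\mathrm{GCV}\ge1$ everywhere, and under (9) its infimum tends to 1. To exclude a minimum near zero, a positive limit is thus not enough. The curve has to stay above 1 by a margin.

**Corollary 3** *For every $K$ and $\beta$, and every $\lambda$ with $\nu_\lambda\ge n/2$,*
$$E\,\mathrm{GCV}(\lambda)\ge1+\frac{c}{\log^2(e+m/n)}-\frac1n .$$
*If $\operatorname{rank}K=n$, this applies to all sufficiently small $\lambda$.*

**Proof.** By (6), $\nu_\lambda\ge n/2$ forces $\psi(1+G_\lambda)\ge c$. By (4), $1+G_\lambda\ge cn/\ell_0^2$. If $K$ has rank $n$, then $r_\lambda\to0$ as $\lambda\to0$, and $\nu_\lambda\to n$ by dominated convergence. □

**Remark 2** The expected curve needs no cap on the model size, but the observed curve with $d_\lambda=N_\lambda$ does. Take $K=I$, $\beta=0$ and $\lambda=\min_i|Y_i|$. Then $N_\lambda=n-1$ and $\mathrm{GCV}(\lambda)=n^2\min_iY_i^2$, which is below $1/2$ with probability bounded away from zero.

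## 5 Sharpness of the thresholds

**Proposition 4** *Let $n\to\infty$, $m/n\to\infty$ and $\ell^9=o(\gamma^6n)$. Let $A=A_n\to\infty$ arbitrarily slowly, with $A\le\ell_0$, and take $\Lambda=(0,\infty)$. There are deterministic designs with column norms $1+o(1)$, and vectors $\beta$ with two nonzeros, with the following properties.*

*(a) Both $R^*$ and $\inf_\lambda L_\lambda$ are at most $An/\ell_0^2$.*

*(b) For either definition of $d_\lambda$, with probability tending to one, every GCV choice has $L_{\widehat\lambda}\ge A^{3/2}n/(10\,\ell_0^2)$.*

*(c) At some penalty $\lambda_0$, $\nu_{\lambda_0}\sim A^{3/4}n/\ell_0=o(n)$ and $\kappa_{\lambda_0}\to1$.*

**Proof.** See Section 7.5.

By (a) and (b), the squared logarithm in (9) cannot be replaced by any quantity of smaller order. By (c), the same holds for the logarithm in (10).

## 6 Summary and concluding remarks

For the lasso with normal errors, the global minimum of GCV is reliable for every design when the smallest prediction error is of smaller order than $\sigma^2/\log^2(e+m/n)$. Above that order it may fail.

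Proposition 1 depends on both the estimator and the error distribution. With $K=I$ and $\beta=0$, ridge regression has $G_\lambda=0$ and $\kappa_\lambda=1$. So does the lasso with $\lambda<1$ when the errors are random signs. For other estimators and errors we claim only the local Proposition 3. We do not claim that the growth condition on $\ell$, or the last term in (8), is optimal.

## 7 Proofs of Propositions 1 to 4

### 7.1 Preliminaries

We omit the index $\lambda$ where possible. The following facts on the lasso are standard [14, 15]. A vector $\widehat\beta$ is a solution if and only if
$$\|K^Tr\|_\infty\le\lambda,\qquad K_j^Tr=\lambda\operatorname{sign}\widehat\beta_j\ \text{ whenever }\widehat\beta_j\ne0. \tag{11}$$
The residual $r$ is the projection of $Y$ onto $\{u:\|K^Tu\|_\infty\le\lambda\}$, so $r$ and $\widehat y$ are 1-Lipschitz in $Y$. A solution with independent active columns exists. If it has support $S$ and sign vector $\varsigma$, then
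$$\widehat y=P_SY-\lambda v_{S,\varsigma},\qquad v_{S,\varsigma}=K_S(K_S^TK_S)^{-1}\varsigma, \tag{12}$$
where $P_S$ projects onto the span of $K_S$. The Jacobian of $\widehat y$ is $P_S$ almost everywhere. The fit vanishes near $Y=0$ but not everywhere, so $0<\nu<n$ and $G>0$.

The fit is continuous in $\lambda\in[0,\infty]$, where $\widehat y_0$ is the least squares fit and $\widehat y_\infty=0$. For $\lambda<\lambda'$,
$$\|\widehat y_\lambda-\widehat y_{\lambda'}\|^2\le\|r_{\lambda'}\|^2-\|r_\lambda\|^2. \tag{13}$$
Indeed, $\widehat y_\lambda$ is the projection of $Y$ onto the convex set $\{Kb:\|b\|_1\le\|\widehat\beta_\lambda\|_1\}$, which contains $\widehat y_{\lambda'}$.

We use Stein's identity, the Gaussian Poincaré inequality and Gaussian concentration for Lipschitz functions. We also use the moment inequality [13]
$$\|g-Eg\|_{L^q}\le C\sqrt q\,\big\|\,\|\nabla g\|\,\big\|_{L^q},\qquad q\ge2, \tag{14}$$
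for locally Lipschitz integrable functions $g$ of a standard normal vector.

For $T\subseteq\{1,\dots,m\}$, let $\bar P_T$ project onto the span of $y$ and the columns $K_j$, $j\in T$. The next lemma is a penalized union bound of the kind used in [3].

**Lemma 1** *Suppose that $Ee^{\langle u,\zeta\rangle}\le e^{\|u\|^2/2}$ for all $u$. For $x\ge1$, put $\tau^2=8\log(e+m/x)$ and*
$$\Omega=\max_T\big(\|\bar P_T\zeta\|^2-\tau^2|T|/2\big)\ge0.$$
*Then $Ee^{\Omega/4}\le e^{2x}$ and $E\Omega\le8x$.*

**Proof.** With an independent standard normal vector $\xi$,
$$Ee^{\|\bar P_T\zeta\|^2/4}=Ee^{\langle\bar P_T\xi,\zeta\rangle/\sqrt2}\le Ee^{\|\bar P_T\xi\|^2/4}\le2^{(|T|+1)/2}.$$
Summing over $T$ gives $Ee^{\Omega/4}\le\sqrt2(1+\sqrt2x/m)^m\le e^{2x}$. Jensen's inequality gives the second bound. □

### 7.2 Proof of Proposition 1

The plan is as follows. When $G$ is small, the residual follows small perturbations of the noise almost linearly, while still satisfying the constraints in (11). This forces the active columns to lie close to the span of a few of them, and such a span captures little noise.

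*Step 1: perturbing the noise.* Define the data dependent seminorm $\|u\|_*=\sum_j|\widehat\beta_j|\,|\langle K_j,u\rangle|$. By (11),
$$\|r-r'\|_*=\langle\widehat y,r-r'\rangle\qquad\text{whenever }\|K^Tr'\|_\infty\le\lambda. \tag{15}$$
Let $\xi$ be an independent standard normal vector, $0<s<1$ and $\varrho=\sqrt{1-s^2}$. Put $\varepsilon^\pm=\varrho\varepsilon\pm s\xi$, and let $r^\pm$ and $\widehat y^\pm$ be the residuals and fits for the data $y+\varepsilon^\pm$. Set $u=(r^+-r^-)/(2as)$. Then
$$\xi-u=\frac{(\varepsilon^+-r^+/a)-(\varepsilon^--r^-/a)}{2s},$$
so $E\|\xi-u\|^2\le G/s^2$ by (3).

The pair $(\varepsilon,\varepsilon^+)$ is exchangeable and $E(\varepsilon^+\mid\varepsilon)=\varrho\varepsilon$. Hence
$$E\|\varepsilon-\varepsilon^+\|^2=2(1-\varrho)n,\qquad E\langle\varepsilon-\varepsilon^+,r-r^+\rangle=2(1-\varrho)an .$$
The Cauchy–Schwarz inequality gives $E\|r-r^+\|^2\ge2(1-\varrho)a^2n$. By (15) and exchangeability,
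$$E\|r-r^+\|_*=\tfrac12E\langle\widehat y-\widehat y^+,r-r^+\rangle\le(1-\varrho)a(1-a)n\le s^2a\nu .$$
The same holds for $r^-$. We have shown that
$$E\|\xi-u\|^2\le G/s^2,\qquad E\|u\|_*\le s\nu. \tag{16}$$

*Step 2: selecting a few columns.* Let $h=2s^3\nu/G$ and
$$X=2\pi\,E\Big(\tfrac12\|\xi-u\|^2+\|u\|_*/h\ \Big|\ \varepsilon\Big).$$
By (16), $EX\le2\pi G/s^2$, and so $hEX\le4\pi s\nu$. Given $\varepsilon$, apply Lemma 2 below to the nonzero vectors $\widehat\beta_jK_j/h$. It provides a set $T_0$ with
$$|T_0|\le X,\qquad \sum_j|\widehat\beta_j|\,\|(I-\bar P_{T_0})K_j\|\le hX. \tag{17}$$

*Step 3: removing the correlation with the noise.* Take $\tau$ and $\Omega$ from Lemma 1 with $\zeta=\varepsilon$ and $x=1+G$. Let $T$ maximize $\|\bar P_T\varepsilon\|^2-\tau^2|T|$ over the sets containing $T_0$. Comparison with $T\cup\{j\}$ shows that
$$|\langle(I-\bar P_T)K_j,\varepsilon\rangle|\le\tau\|(I-\bar P_T)K_j\|\qquad\text{for all }j.$$
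Comparison with $T_0$ shows that
$$\|\bar P_T\varepsilon\|^2=2\big(\|\bar P_T\varepsilon\|^2-\tfrac12\tau^2|T|\big)-\big(\|\bar P_T\varepsilon\|^2-\tau^2|T|\big)\le2\Omega+\tau^2|T_0|.$$
Since $(I-\bar P_T)y=0$, these bounds and (17) give
$$\langle\varepsilon,f\rangle=\langle\bar P_T\varepsilon,f\rangle+\sum_j\widehat\beta_j\langle\varepsilon,(I-\bar P_T)K_j\rangle\le\|f\|\sqrt{2\Omega+\tau^2X}+\tau hX .$$
Taking expectations,
$$\nu\le\sqrt R\,\sqrt{16(1+G)+2\pi\tau^2G/s^2}+4\pi\tau s\nu .$$
With $s=1/(8\pi\tau)$ the last term is $\nu/2$. Therefore $\nu^2\le CR\,\tau^4(1+G)$, which is (5). □

The proof of the remaining lemma combines a regularized form of Lewis's change of density [11] with volume sampling [5]. Its first step is analogous to Mourtada's contraction principle for the Wills functional [12].

**Lemma 2** *Let $v_1,\dots,v_k\in\mathbb R^n$ be nonzero, let $\xi$ be standard normal, and put*
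$$\Phi=E\min_u\Big\{\tfrac12\|\xi-u\|^2+\sum_j|\langle v_j,u\rangle|\Big\}.$$
*Let $Q_T$ project onto the orthogonal complement of $\{v_j:j\in T\}$. Then some $T$ satisfies $|T|+\sum_j\|Q_Tv_j\|\le2\pi\Phi$.*

**Proof.** For a compact convex set $Z=-Z$, define
$$\Phi(Z)=E\max_{v\in Z}\big\{\langle v,\xi\rangle-\tfrac12\|v\|^2\big\}.$$
By the minimax theorem, $\Phi=\Phi(Z)$ for the zonotope $Z=\{\sum_jt_jv_j:|t_j|\le1\}$.

*Contractions decrease $\Phi$.* Let $\Gamma$ be symmetric positive semidefinite, and let $p(\xi)$ be the projection of $\xi$ onto $e^{t\Gamma}Z$. It is the unique maximizer in $\Phi(e^{t\Gamma}Z)$. The envelope theorem and dominated convergence give
$$\frac{d}{dt}\Phi(e^{t\Gamma}Z)=E\langle\Gamma p,\xi-p\rangle .$$
The map $p$ is odd, so $Ep=0$. It is the 1-Lipschitz gradient of a convex function, so its Jacobian $J$ is symmetric with $0\preceq J\preceq I$ almost everywhere. The Poincaré inequality and Stein's identity give
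$$E\langle\Gamma p,p\rangle\le E\operatorname{tr}(\Gamma J^2)\le E\operatorname{tr}(\Gamma J)=E\langle\Gamma p,\xi\rangle .$$
The derivative is thus nonnegative for all real $t$. Taking $\Gamma=-\frac12\log H$ shows that $\Phi(H^{1/2}Z)\le\Phi(Z)$ whenever $0\prec H\preceq I$.

*Choice of the contraction.* The function $\log\det H-\operatorname{tr}H-2\sum_j(v_j^THv_j)^{1/2}$ tends to $-\infty$ at the boundary of the positive definite cone and at infinity. At a maximizer,
$$H^{-1}=I+M,\qquad M=\sum_j\frac{v_jv_j^T}{w_j},\qquad w_j=(v_j^THv_j)^{1/2}.$$
In particular $H\preceq I$. The unit vectors $\theta_j=H^{1/2}v_j/w_j$ satisfy $\sum_jw_j\theta_j\theta_j^T=I-H$. Put $w=\sum_jw_j=\operatorname{tr}(I-H)$.

The vector $z=\sum_jw_j\theta_j\operatorname{sign}\langle\theta_j,\xi\rangle$ lies in $H^{1/2}Z$, and $E\langle z,\xi\rangle=\sqrt{2/\pi}\,w$. Furthermore,
$$E\|z\|^2=\sum_{i,j}w_iw_j\langle\theta_i,\theta_j\rangle\,\frac2\pi\arcsin\langle\theta_i,\theta_j\rangle\le\sum_{i,j}w_iw_j\langle\theta_i,\theta_j\rangle^2=\operatorname{tr}\{(I-H)^2\}\le w .$$
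Using $\sqrt{2/\pi}\,z$ as a candidate in the maximum, we find $\Phi\ge\Phi(H^{1/2}Z)\ge w/\pi$.

*Choice of the subset.* Put $b_j=v_j/\sqrt{w_j}$. Draw $T$ with probability proportional to the Gram determinant $g_T$ of $(b_j)_{j\in T}$, where $g_\emptyset=1$. Since $\sum_Tx^{|T|}g_T=\det(I+xM)$,
$$E|T|=\operatorname{tr}\{M(I+M)^{-1}\}=w.$$
Since $g_{T\cup\{j\}}=g_T\|Q_Tb_j\|^2$ for $j\notin T$, also $E\sum_j\|Q_Tb_j\|^2=E|T|=w$. Finally, $\|Q_Tv_j\|\le(w_j+\|Q_Tb_j\|^2)/2$. Hence $|T|+\sum_j\|Q_Tv_j\|$ has expectation at most $2w\le2\pi\Phi$. □

### 7.3 Proof of Proposition 2

Put $\Lambda^\circ=\{\lambda>0:E\|r_\lambda\|^2\le4n\}$ and $\mathcal E_\lambda=\ell(R_\lambda+\ell^3)^{2/3}$. We work on the event of Lemma 3, proved below. All implied constants are universal, and the constant $c$ in the hypotheses is chosen last.

*Step 1: observed and expected curves.* Write $b=1-d/n$ and
$$\widehat G=n\,\mathrm{GCV}-\|\varepsilon\|^2,\qquad D=n\Delta+n-\|\varepsilon\|^2=L-2\langle\varepsilon,f\rangle+2d.$$
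These have the same minimizers as GCV and $\Delta$. By (2), for $b>0$,
$$b^2\widehat G=D-\frac{d^2}{n}+\Big(2d-\frac{d^2}n\Big)\Big(\frac{\|\varepsilon\|^2}{n}-1\Big). \tag{18}$$
Lemma 3, the bound $\nu\le\sqrt{nR}$ and (3) give, on $\Lambda^\circ$,
$$L=R+O(\mathcal E),\qquad D=R+O(\mathcal E),\qquad b^2\widehat G=a^2G+O(\mathcal E). \tag{19}$$
On $\Lambda^\circ$ we have $R\le9n$, so $\mathcal E\le C\ell n^{2/3}$ and $|a-b|\le\gamma/2$. For admissible $\lambda\in\Lambda^\circ$ it follows that
$$G\le4\max(\widehat G,0)+C\ell n^{2/3}/\gamma^2,\qquad \widehat G\le4G+C\ell n^{2/3}/\gamma^2. \tag{20}$$
This step has not used the hypothesis on $\rho$.

*Step 2: penalties with small risk.* Put
$$B=\max(1+R^*,\ell^3),\qquad \mathcal E^*=\ell B^{2/3}\le B,\qquad \eta=\psi(B)+\ell^{3/2}n^{-1/2}.$$
Note that $B/n\le\psi(B)\le\rho+\ell^5/n$ is small. Suppose that $R_\lambda=O(B)$. Then $\lambda\in\Lambda^\circ$, and (6) gives
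$$d^2/n\le2\kappa R+O(B^2/n)=O(B\psi(B)).$$
Thus $d=O(B\ell)$ and $d/n=O(\psi(B))$. In particular $\lambda$ is admissible if it lies in $\Lambda$. By (18) and (19),
$$\widehat G=D+O(B\eta),\qquad D=R+O(\mathcal E^*),\qquad L=R+O(\mathcal E^*). \tag{21}$$

Conversely, each of the bounds $L_\lambda\le CB$ and $D_\lambda\le CB$ implies $R_\lambda=O(B)$. Indeed, outside $\Lambda^\circ$ we have $\|r\|^2\ge3n$, so $L\ge n/4$ and $D\ge n$. On $\Lambda^\circ$, use (19) and Young's inequality in the form $C\mathcal E\le R/4+C'\ell^3$.

*Step 3: the GCV choice has small risk.* Take $\lambda^*\in\Lambda$ with $R_{\lambda^*}\le R^*+1$. By Step 2 it is admissible, $\widehat G_{\lambda^*}=O(B)$ and $\mathrm{GCV}(\lambda^*)\le2$. Hence
$$\widehat G_{\widehat\lambda}\le\widehat G_\lambda+2/n\qquad\text{for all admissible }\lambda. \tag{22}$$
Also $\|r_{\widehat\lambda}\|^2\le n\,\mathrm{GCV}(\widehat\lambda)<3n$, so $\widehat\lambda\in\Lambda^\circ$. By (20) and (4),
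$$\psi(1+G_{\widehat\lambda})\le C\psi(B)+C\ell^3n^{-1/3}\gamma^{-2},$$
which is small by hypothesis. Proposition 1 now gives $\kappa_{\widehat\lambda}\le1/2$. By (3) and (19), $R_{\widehat\lambda}/2\le CB+C\mathcal E_{\widehat\lambda}$. Young's inequality yields $R_{\widehat\lambda}=O(B)$.

*Step 4: conclusion.* By Steps 2 and 3, (21) holds at $\widehat\lambda$, and at every $\lambda\in\Lambda$ with $D_\lambda\le D_{\widehat\lambda}$ or $L_\lambda\le L_{\widehat\lambda}$. All these penalties are admissible. So (22) gives
$$D_{\widehat\lambda}\le\inf_\Lambda D_\lambda+CB\eta .$$
Since $B\psi(B)\le(1+R^*)\rho+\ell^8/n$ and $B\le(1+R^*)\ell^3$, this proves (7).

Comparing $\widehat\lambda$ with $\lambda^*$ gives $R^*\le R_{\widehat\lambda}\le R^*+C(B\eta+\mathcal E^*)$. By (21), $L_{\widehat\lambda}=R_{\widehat\lambda}+O(\mathcal E^*)$ and $R^*-C\mathcal E^*\le\inf_\Lambda L_\lambda\le L_{\widehat\lambda}$. Finally, $B\le n$ and $\ell^9\le n$ imply $B\eta\le\rho R^*+C\mathcal E^*$. This proves (8). □

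**Lemma 3** *Suppose that $\ell^3\le cn$. With probability at least $1-C/n$, we have $|\|\varepsilon\|^2-n|\le C\sqrt{n\ell}$, $\|r_\lambda\|^2\ge3n$ for all $\lambda\notin\Lambda^\circ$, and*
$$|L_\lambda-R_\lambda|+|\langle\varepsilon,f_\lambda\rangle-\nu_\lambda|+|N_\lambda-\nu_\lambda|\le C\mathcal E_\lambda\qquad\text{for all }\lambda\in\Lambda^\circ.$$

**Proof.** The first claim is the usual chi-square bound.

*(i) An exponential inequality.* We use a Gaussian change of variables, a classical device [16]. For $|t|\le1/2$,
$$E\exp\{t(N-\langle\varepsilon,f\rangle)-t^2(N+L)\}\le1. \tag{23}$$
We claim this for the fit at a fixed $\lambda\in(0,\infty]$. We also claim it for the fit on the path with a fixed residual sum of squares $s$, the expectation then being restricted to the event $\|r_0\|^2<s<\|Y\|^2$. On that event the fit exists by continuity and is unique by (13). Its penalty is $\|K^Tr\|_\infty$.

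In either case let $\Psi(Y)=Y+t\widehat y$. By (11), at the same penalty, the solutions for $\Psi(Y)$ are $1+t$ times those for $Y$, and the residual is unchanged. So $\Psi(Y)$ determines $\widehat y$, and $\Psi$ is injective.

Consider the set of $Y$ with a given signed support $(S,\varsigma)$. There the penalty is a function of $(I-P_S)Y$: it is either constant or determined by $s=\|(I-P_S)Y\|^2+\lambda^2\|v_{S,\varsigma}\|^2$. By (12), $\Psi$ fixes $(I-P_S)Y$ and sends $P_SY$ to $(1+t)P_SY-t\lambda v_{S,\varsigma}$. By Fubini's theorem it multiplies volume by $(1+t)^{|S|}$.

Since $\Psi(Y)-(1+t)y=\varepsilon+tf$, integrating the $N((1+t)y,I)$ density over the image of $\Psi$ gives
$$E(1+t)^N\exp\{-t\langle\varepsilon,f\rangle-t^2L/2\}\le1.$$
As $\log(1+t)\ge t-t^2$, (23) follows.

*(ii) A fixed penalty.* Let $q=4\ell$. Gaussian concentration gives $\|\sqrt L-\sqrt R\|_{L^q}\le C\sqrt\ell$. By (23) with $t=1/2$, $N=2\langle\varepsilon,f\rangle+L+4V$, where $Ee^V\le1$. Lemma 1 with $x=1$ gives $\|\bar P_S\varepsilon\|^2\le4\ell N+\Omega$. Hence
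$$2\langle\varepsilon,f\rangle\le\frac{\|\bar P_S\varepsilon\|^2}{8\ell}+8\ell L\le\frac N2+\Omega+8\ell L,$$
and so $N\le C(\ell L+\Omega+V_+)$. It follows that $\nu\le C\ell(R+1)$, and that $\|P_S\varepsilon\|$ has $L^q$ norm at most $C\ell\sqrt{R+\ell}$. The gradient of $\langle\varepsilon,f\rangle$ is $f+P_S\varepsilon$, so (14) gives
$$\|\langle\varepsilon,f\rangle-\nu\|_{L^q}\le C\ell^{3/2}\sqrt{R+\ell}\le C\mathcal E .$$
The two deviation bounds extend to $\lambda=0$ by dominated convergence. By Markov's inequality, with probability at least $1-2n^{-4}$,
$$|\sqrt L-\sqrt R|\le C\sqrt\ell,\qquad|\langle\varepsilon,f\rangle-\nu|\le C\mathcal E. \tag{24}$$

*(iii) Uniformity of (24).* The function $E\|r_\lambda\|^2$ is continuous and nondecreasing, and it is at most $n$ at zero. Choose $0=\lambda_0<\dots<\lambda_I=\sup\Lambda^\circ\le\infty$, with $I\le4n+1$, so that it increases by at most 1 on each interval. A union bound gives (24) at all $\lambda_i$.

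The supremum of $\|\widehat y_\lambda-\widehat y_{\lambda_i}\|$ over $[\lambda_i,\lambda_{i+1}]$ is 2-Lipschitz in $Y$, and it has second moment at most 1 by (13). So all these suprema are at most $C\sqrt\ell$ with probability at least $1-C/n$. Also $|\sqrt{R_\lambda}-\sqrt{R_{\lambda_i}}|\le1$ on each interval. This extends the first bound in (24) to $\Lambda^\circ$, and gives $|L-R|\le C\mathcal E$.

The quantity $2\langle\varepsilon,f\rangle-L=\|\varepsilon\|^2-\|r\|^2$ is monotone in $\lambda$, and its mean changes by at most 1 on each interval. Bounding it by its values at the endpoints extends the second bound in (24).

Concentration of $\|r_{\lambda_I}\|$ and monotonicity give $\|r_\lambda\|^2\le5n$ on $\Lambda^\circ$ and $\|r_\lambda\|^2\ge3n$ outside it.

*(iv) Nearby fits have similar sizes.* Take a signed support $(S,\varsigma)$ of $k$ independent columns, and a set $S'$ with $|S'|<k$. Let $W$ be the subspace of the span of $K_S$ that is orthogonal to $K_{S'}$ and to $v_{S,\varsigma}$. Then $\dim W\ge k-|S'|-1$. By (12), any two fits with these supports satisfy $P_W(\widehat y-\widehat y')=P_WY$, whatever their penalties.

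If $\dim W\ge1$, bounding the normal density by its maximum gives
$$P\big(\|P_WY\|\le e^{-5k\ell/\dim W}\big)\le e^{-5k\ell}.$$
For each $k$ there are at most $(2m)^k(m+1)^k\le e^{3k\ell}$ triples $(S,\varsigma,S')$. So with probability at least $1-2n^{-2}$, any two fits within distance $e^{-h}$, $h>0$, have $|N-N'|\le1+5\ell\max(N,N')/h$. For $h\ge10\ell$, this implies
$$|N-N'|\le2+10\ell N/h. \tag{25}$$

*(v) The model size.* For each integer $h\ge10\ell$, consider the zero fit and the fits whose residual sum of squares is a multiple of $e^{-2h}$ not exceeding $5n+1$. Apply (23) to them with $t=\pm2^{-j}$, $1\le j\le n$, and use Markov's inequality at level $e^{3h}$. The total failure probability is at most $\sum_hCn^2e^{-h}\le C/n$. These fits have $N'+L'\le Cn$ whenever their residual sum of squares is at most $5n+1$. Optimizing over $t$ then gives
$$|N'-\langle\varepsilon,f'\rangle|\le C\big(\sqrt{(N'+L')h}+h\big).$$

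Given $\lambda\in\Lambda^\circ$, take the first multiple of $e^{-2h}$ strictly above $\|r_\lambda\|^2$. Use the corresponding fit if that multiple is below $\|Y\|^2$, and the zero fit otherwise. By (13), this fit is within $e^{-h}$ of $\widehat y_\lambda$. Together with (25), this gives at $\lambda$
$$|N-\langle\varepsilon,f\rangle|\le C\big(\sqrt{(N+L)h}+h+\ell N/h\big).$$
Put $U=N+L+\ell$ and $h=\lceil10(U\ell^2)^{1/3}\rceil$. The right side is at most $CU^{2/3}\ell^{1/3}\le U/2+C'\ell$. With (24) and $\nu\le C\ell(R+1)$, we obtain $U\le C\ell(R+\ell^3)$. Hence $|N-\langle\varepsilon,f\rangle|\le C\mathcal E$, and (24) completes the proof. □

### 7.4 Proof of Proposition 3

Let $S$ be the selected set. Since $f=\bar P_Sf$, the Cauchy–Schwarz inequality gives $\kappa\le E\|\bar P_S\varepsilon\|^2/n$.

For $H>0$, let $\varepsilon'_i$ be $\varepsilon_i1\{|\varepsilon_i|\le H\}$ minus its mean. By Hoeffding's lemma, Lemma 1 applies to $\varepsilon'/H$. With $x=k_n$ it gives $E\|\bar P_S\varepsilon'\|^2\le12H^2k_n\log(e+m/k_n)$. Therefore
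$$\sup_{\Lambda_n}\kappa_\lambda\le24H^2\,\frac{k_n\log(e+m/k_n)}{n}+2E\big(\varepsilon_1^2\,1\{|\varepsilon_1|>H\}\big).$$
Let $n\to\infty$ and then $H\to\infty$. The second claim follows from the identity
$$\mathrm{GCV}-1-\Delta=\frac{(1-a^2)\Delta-\kappa\,\mathrm{PE}}{a^2},$$
because $a\to1$ uniformly on $\Lambda_n$. □

### 7.5 Proof of Proposition 4

*Step 1: the design.* Put $M^2=An/\ell_0^2$ and $k=A^{3/4}n/\ell_0$. Define $t$ by $(m-1)P(g>t)=k$, where $g$ is standard normal. Then $t^2\sim2\ell_0$, and
$$1\ll k/t^2\ll M^2\ll k\ll n,\qquad k^2/n=\sqrt A\,M^2, \tag{26}$$
where $\ll$ means "of smaller order than". Put $\delta=Mt/k=o(1)$, $\alpha=k/(n-1)$ and $\lambda_0=(1-\alpha)t$.

Fix a unit vector $v_0$. Let $x_1,\dots,x_{m-1}$ be independent $N(0,I/(n-1))$ vectors in $v_0^\perp$, independent of $\varepsilon$. Set
$$K_j=\delta v_0+x_j\quad(j<m),\qquad K_m=\delta v_0-x_1,\qquad y=\frac{M}{2\delta}(K_1+K_m)=Mv_0 .$$
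The column norms are uniformly $1+o_P(1)$. The zero fit has loss $M^2$, which proves (a). In Steps 2 and 3, probabilities refer to the design and the noise jointly.

*Step 2: a feasible residual close to $(1-\alpha)\varepsilon$.* Let $\omega$ be the unit vector along the projection of $\varepsilon$ onto $v_0^\perp$. Write $x_j=g_j\omega/\sqrt{n-1}+x_j^\perp$, with $x_j^\perp$ orthogonal to $\omega$. Given $\varepsilon$, the $g_j$ are independent standard normals, independent of the matrix $X$ with columns $x_j^\perp$.

Put $\eta^2=\sum_j(|g_j|-t)_+^2$. With $\varphi$ the normal density, $E(g-t)_+^2\le2\varphi(t)/t^3$ and $\varphi(t)/t\sim P(g>t)$. Hence $E\eta^2\le Ck/t^2$.

Consider the cone $\mathcal C=\{b\in\mathbb R^{m-1}:\sum_jb_jg_j\ge t\|b\|_1\}$. For unit $b\in\mathcal C$ and an independent standard normal vector $\zeta$,
$$\langle b,\zeta\rangle\le\sum_jb_j(\zeta_j+tg_j)-t^2\|b\|_1\le\Big\{\sum_j(|\zeta_j+tg_j|-t^2)_+^2\Big\}^{1/2}.$$
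The variable $\zeta_j+tg_j$ has variance $1+t^2$, and $t^4/(1+t^2)\ge t^2-1$. The last sum therefore has mean at most $Cm\varphi(t)/t\le Ck$. So the Gaussian width $w$ of the unit vectors in $\mathcal C$ is $O_P(\sqrt k)=o_P(\sqrt n)$.

Gordon's theorem [7] states that, for a standard normal matrix $\Gamma$ with $p$ rows, the minimum of $\|\Gamma b\|$ over a closed set of unit vectors of width $w$ is at least $\sqrt{p-1}-w-x$, with probability at least $1-e^{-x^2/2}$. We apply it conditionally, with $p=n-2$. With probability tending to one, $\|Xb\|\ge\|b\|/2$ on $\mathcal C$. On this event,
$$\sum_jb_jg_j-t\|b\|_1\le2\eta\|Xb\|\qquad\text{for all }b,$$
since the left side is at most $\eta\|b\|$ and is negative outside $\mathcal C$. By the separation theorem, there is a vector $z$ orthogonal to $v_0$ and $\omega$ with $\|z\|\le2\eta$ and $|g_j+\langle x_j^\perp,z\rangle|\le t$ for all $j$. Thus
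$$u=(1-\alpha)(\sqrt{n-1}\,\omega+z)$$
satisfies $\|K^Tu\|_\infty\le\lambda_0$ and $\|u-(1-\alpha)\varepsilon\|=O_P(\sqrt k/t)$.

*Step 3: the lasso residual is close to $u$.* Let $J=\{j:g_j>t\}$, so that $|J|/k\to1$ in probability. The average $\bar g$ of the $g_j$ over $J$ satisfies $0\le\bar g-t\le\eta/\sqrt{|J|}=O_P(1/t)$. Let $\beta^0_j=k/(t|J|)$ for $j\in J$, and $\beta_j^0=0$ otherwise. Then
$$K\beta^0=y+\frac{k\bar g}{t\sqrt{n-1}}\,\omega+z',\qquad z'=\sum_{j\in J}\beta^0_jx_j^\perp,\qquad\|z'\|=O_P(\sqrt k/t).$$
It follows that $\|Y-u-K\beta^0\|=O_P(\sqrt k/t)$, and that
$$\lambda_0\|\beta^0\|_1-\langle u,K\beta^0\rangle=(1-\alpha)\Big\{\frac kt(t-\bar g)-\langle z,z'\rangle\Big\}\le\|z\|\,\|z'\| .$$
The residual $r=r_{\lambda_0}$ is the projection of $Y$ onto a convex set containing $u$, and $\langle r,K\beta^0\rangle\le\lambda_0\|\beta^0\|_1$. Hence
$$\|r-u\|^2\le\langle Y-u,r-u\rangle\le\|Y-u-K\beta^0\|\,\|r-u\|+\|z\|\,\|z'\| .$$
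Therefore $\|r_{\lambda_0}-(1-\alpha)\varepsilon\|=O_P(\sqrt k/t)$.

By Fubini's theorem, we can fix a design with column norms $1+o(1)$ for which this norm has median $O(\sqrt k/t)$. The norm is 2-Lipschitz in $\varepsilon$. By Gaussian concentration, (3) and (26),
$$a_{\lambda_0}^2G_{\lambda_0}+\frac{(\nu_{\lambda_0}-\alpha n)^2}{n}=E\|r_{\lambda_0}-(1-\alpha)\varepsilon\|^2=O(k/t^2)=o(M^2). \tag{27}$$
So $\nu_{\lambda_0}\sim k$ and $G_{\lambda_0}=o(M^2)$. By (3), $1-\kappa_{\lambda_0}\le nG_{\lambda_0}/\nu_{\lambda_0}^2\to0$. This proves (c).

*Step 4: a low expected score forces a high risk.* We show that, for large $n$,
$$G_\lambda\le M^2/4\quad\Longrightarrow\quad R_\lambda\ge k^2/(9n). \tag{28}$$
If $\lambda\le\lambda_0$, then (13) and (27) give
$$\sqrt{R_\lambda}\ge\sqrt n-(E\|r_{\lambda_0}\|^2)^{1/2}\ge\alpha\sqrt n-o(M)\sim k/\sqrt n.$$

Let $\lambda>\lambda_0$. By (3), $\|y-E\widehat y_\lambda\|^2=\|Er_\lambda\|^2\le G_\lambda\le M^2/4$. Hence $\delta E\|\widehat\beta_\lambda\|_1\ge E\langle v_0,\widehat y_\lambda\rangle\ge M/2$. By (11),
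$$\nu_\lambda=E\langle r_\lambda+f_\lambda,\widehat y_\lambda\rangle=\lambda E\|\widehat\beta_\lambda\|_1+E\langle\widehat y_\lambda-y,\widehat y_\lambda\rangle\ge\frac{(1-\alpha)k}{2}-\frac{M^2}{4}\ge\frac k3 .$$
Since $R_\lambda\ge\nu_\lambda^2/n$, (28) follows.

*Step 5: the observed curve.* Work on the event of Lemma 3. The growth condition gives $\ell n^{2/3}/\gamma^2=o(M^2)$. The penalty $\lambda_0$ lies in $\Lambda^\circ$ and is admissible, so (20) gives $\widehat G_{\lambda_0}\le o(M^2)$.

As in Step 3 of Section 7.3, every GCV choice then lies in $\Lambda^\circ$ and has $\widehat G_{\widehat\lambda}\le o(M^2)$. A second use of (20) gives $G_{\widehat\lambda}=o(M^2)$. By (28), (26) and (19), for large $n$,
$$L_{\widehat\lambda}\ge\frac{\sqrt A\,M^2}{9}-o(M^2)\ge\frac{\sqrt A\,M^2}{10}.$$
This proves (b). □
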